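\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\dia}{\diamondsuit}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tableauIB}{\mathbf{TAB}_{\mathbf{IB}}}

\begin{document}
\title{Decidable and Non-axiomatizable Hybrid Logics for Orthogonality Graphs of Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hybrid Logics for Orthogonality Graphs}
\institute{}
\maketitle

\begin{abstract}
Nishimura and Takagi gave a terminating tableau calculus for the hybrid logic of all orthoframes, that is, of all undirected graphs. The orthoframes of quantum mechanics consist of the rays of a real or complex Hilbert space, with orthogonality as adjacency. We determine for which dimensions and numbers of nominals the logic of such a frame is decidable. In infinite dimension, the nominal-free logic is decidable and reduces to that calculus by bulldozing, but a single nominal makes validity $\Pi^2_1$-hard, and $\Pi^2_1$-complete if the space is separable. In each finite dimension at least three, nominals can be simulated in the basic modal language, whose logic is therefore already $\Pi^2_1$-complete. In dimension at most two, the whole hybrid logic is decidable. In each undecidable case, some formula is valid if and only if the continuum hypothesis fails.
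\end{abstract}

\section{Introduction}

\subsection*{Background}

An orthoframe is a set with an irreflexive and symmetric relation. The name comes from Goldblatt's semantics for orthologic \cite{goldblatt1974}. Its standard example is the frame $\Fr_H$ whose worlds are the rays of a Hilbert space $H$ and whose relation is orthogonality. In physical terms, the worlds are pure states, and two states are adjacent when a measurement can distinguish them with certainty.

Hybrid logic suits these frames. Its nominals name individual states, and they express irreflexivity, which the basic modal language cannot do. Nishimura and Takagi \cite{nt2024} decide the hybrid logic of all orthoframes by a tableau calculus $\tableauIB$. Their countermodels are obtained by \emph{bulldozing}, which splits each reflexive world of a finite symmetric model into two adjacent worlds.

\subsection*{Motivation}

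A countermodel of this kind need not reflect any situation in a Hilbert space. For example, $\square\dia i\to i$ fails on a path with three vertices when $i$ names an end. Yet it is valid in every $\Fr_H$, because $x^\perp\subseteq y^\perp$ implies $x=y$ for rays $x,y$.

Quantum logic is one of the motivations given in \cite{nt2024}, so we ask the following question. \emph{Is there a complete and terminating calculus for the orthoframe $\Fr_H$ itself, and does the answer depend on the nominals?}

\subsection*{Results}

Theorem \ref{thmmain} settles decidability for every real or complex Hilbert space and every number of nominals. The status of the validity problem is as follows.
\begin{center}
\begin{tabular}{l|c|c}
dimension of $H$ & \ no nominals\ \ & \ one or more nominals\\ \hline
$1$ or $2$ & decidable & decidable\\
finite, at least $3$ & $\Pi^2_1$-complete & $\Pi^2_1$-complete\\
countably infinite & decidable & $\Pi^2_1$-complete\\
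uncountable & decidable & $\Pi^2_1$-hard
\end{tabular}
\end{center}
Here $\Pi^2_1$ is the universal level of third-order arithmetic. A $\Pi^2_1$-hard set is not definable in second-order arithmetic. In particular, a $\Pi^2_1$-hard logic has no sound and complete effective calculus, terminating or not. In each of these cases, the validity of a single formula is equivalent to the failure of the continuum hypothesis (Corollary \ref{corCH}).

Three lemmas explain the table. The realization lemma (Lemma \ref{lemreal}) transfers certain finite models to Hilbert spaces. It allows $\tableauIB$ to decide the nominal-free logic in infinite dimension (Theorem \ref{thmfinite}). The one-nominal lemma (Lemma \ref{lemone}) shows that, in dimension at least three, one nominal simulates any number of them. The rigidity lemma (Lemma \ref{lemrigid}) shows that, if the dimension is also finite, a colouring condition can replace that last nominal.

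\subsection*{Related Work}

The closest work concerns classes of planes. Venema \cite{venema1999} axiomatized a two-sorted modal logic of all projective planes and proved it decidable. Goldblatt \cite{goldblatt2021} proved completeness and the finite model property for Pledger's one-sorted logic of all elliptic planes. Both construct planes step by step. The frame $\Fr_{\R^3}$ is the real elliptic plane, so our result shows that neither axiomatizability nor decidability survives when the plane is fixed to be the classical one. Agnew et al.\ \cite{agnew2025} study expressivity and axiomatizability for distance relations on fixed Euclidean spaces. We know of no earlier result on the decision problem for the modal or hybrid logic of $\Fr_H$ with $\dim H\geq3$.

In lattice-based quantum logic, variables range over closed subspaces, whereas ours range over all sets of rays. There the dependence on dimension is the opposite of that in our nominal-free column. The theory of the complex subspace lattice is decidable in each finite dimension \cite{dunn2005} and undecidable in infinite dimension \cite{fritz2021}. Bezhanishvili and ten Cate \cite{btc2006} showed that adding nominals can destroy decidability. Our table gives an instance on a classical structure, with one nominal and a jump to $\Pi^2_1$.

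We borrow several ideas. Finite frames with a central point were used by Goranko and Kapron \cite{gk2003} for the countable random frame. The rigidity lemma was suggested by the three-colourings of projective planes studied by Hales and Straus \cite{hs1982}. The hardness proof uses von Staudt's constructions of sums and products, cylindric set algebras \cite{hmt1971}, and digit coding in set equations, which Je\.z and Okhotin \cite{jo2012} used over the integers.

\subsection*{Organization of the Paper}

Section \ref{secprelim} fixes notation. Section \ref{secdec} proves decidability in infinite dimension without nominals. Section \ref{secnom} simulates nominals, Section \ref{secarith} encodes arithmetic, and Section \ref{secclass} assembles the classification. Section \ref{secconc} lists open problems.

\section{Preliminaries}
\label{secprelim}

\subsection{Kripke Semantics of Hybrid Logic}

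Formulas are given by
\[
\varphi ::= p\mid i\mid\neg\varphi\mid\varphi\land\varphi\mid\dia\varphi\mid @_i\varphi,
\]
where $p$ is a propositional variable and $i$ is a nominal. The other connectives and $\square=\neg\dia\neg$ are abbreviations. A valuation $V$ on a frame $(W,R)$ sends variables to arbitrary subsets of $W$ and nominals to singletons. The formula $\dia\varphi$ is true at $w$ if $\varphi$ is true at some $v$ with $wRv$, and $@_i\varphi$ is true if $\varphi$ is true at the world named by $i$. A formula is \emph{satisfiable} in a frame if it is true at some world under some valuation, and \emph{valid} if its negation is not satisfiable.

A map $f\colon(W,R)\to(W',R')$ is a \emph{bounded morphism} if it maps the set of neighbours of each $w$ onto the set of neighbours of $f(w)$. Pulling a valuation back along $f$ preserves the truth of nominal-free formulas. For this fact, and for generated submodels and filtrations, see \cite[Chapter 2]{brv2001}.

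\subsection{Orthoframes of Hilbert Spaces}

We work in ZFC and write $\cont=2^{\aleph_0}$. Throughout, $H$ is a non-zero Hilbert space over $\K\in\{\R,\mathbb C\}$, with inner product linear in the first argument. A \emph{ray} is a one-dimensional subspace. We often let a non-zero vector stand for its ray.

\begin{definition}
$\Fr_H$ is the frame of all rays of $H$ with the relation $\perp$. For $k\leq\omega$, $\Lg_k(H)$ is the set of formulas that contain at most $k$ distinct nominals and are valid in $\Fr_H$.
\end{definition}

If $\dim H\geq3$, any two rays have a common neighbour. Then $\All\varphi:=\square\square\varphi$ says that $\varphi$ is true everywhere, and $\Ex\varphi:=\dia\dia\varphi$ says that it is true somewhere.

\begin{definition}
A \emph{$\Sigma^2_1$ sentence} has the form $\exists Q_1\cdots\exists Q_m\,\psi$. Here the $Q_j$ range over finitary relations on $\mathcal P(\N)$, and $\psi$ is a sentence of second-order arithmetic with these additional predicates, read in the standard model. The negation of such a sentence is a \emph{$\Pi^2_1$ sentence}. A set is \emph{$\Pi^2_1$-hard} if the set of true $\Pi^2_1$ sentences many-one reduces to it, and \emph{$\Pi^2_1$-complete} if there is also a converse reduction.
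\end{definition}

\section{Hybrid Logic of $\Fr_H$}

\subsection{Decidability without Nominals in Infinite Dimension}
\label{secdec}

We first describe the finite frames that will serve as countermodels. They are allowed to have reflexive worlds.

\begin{definition}
A \emph{centred frame} is a finite symmetric frame $(W,R)$ with a world $z$, called a \emph{centre}, such that $zRw$ for all $w\in W$, including $w=z$.
\end{definition}

\begin{lemma}[realization lemma]
\label{lemreal}
If $\dim H\geq3$, then every centred frame is the image of $\Fr_H$ under a bounded morphism.
\end{lemma}
\begin{proof}
Let $(W,R)$ have centre $z$. We first construct a set $S\subseteq\K^3\setminus\{0\}$, containing exactly one vector from each ray, and a map $g\colon S\to W$ with the following properties.
\begin{enumerate}[(i)]
\item If $s,t\in S$, possibly equal, and $\ip ts\in\Z$, then $g(s)Rg(t)$.
\item Let $s\in S$, $\mu\in\K$ and $w\in W$. If $\mu\notin\Z$ or $g(s)Rw$, then some $t\in S$ satisfies $\ip ts=\mu$ and $g(t)=w$.
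\end{enumerate}
Enumerate the triples $(x,\mu,w)$, where $x$ is a ray of $\K^3$, in order type $\cont$. Each stage adds at most two vectors, so fewer than $\cont$ vectors are present at any stage.

Consider the stage of $(x,\mu,w)$. If $x$ has no representative yet, add one and give it the value $z$. This preserves (i). Let $s$ be the representative of $x$, and suppose that the hypothesis of (ii) holds, since otherwise the stage is finished. Let $S'$ be the set of the other vectors present. Each $s'\in S'$ has a non-zero projection to the two-dimensional space $s^\perp$. Choose a non-zero $d\in s^\perp$ that is neither parallel nor orthogonal to any of these projections. This is possible because each $s'$ excludes only two of the $\cont$ rays of $s^\perp$. For real $\lambda>0$, put
\[
t=\mu s/\|s\|^2+\lambda d .
\]
Then $\ip ts=\mu$, and $t$ spans a ray with no representative yet. Each of the conditions $\ip tt\in\Z$ and $\ip t{s'}\in\Z$, for $s'\in S'$, holds for only countably many $\lambda$. Choose $\lambda$ for which all of them fail, and add $t$ with $g(t)=w$. Again (i) is preserved. This completes the construction. By (ii) with $\mu=1/2$, the map $g$ is onto.

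Now write $H=\K^3\oplus\ell^2(I)$, where $I$ may be empty. Let $L$ be the set of vectors in $\ell^2(I)$ whose coordinates all lie in $\Z$. These vectors have finite support, so their inner products with one another lie in $\Z$. Every ray not contained in $\ell^2(I)$ is spanned by a unique vector $s+v$ with $s\in S$ and $v\in\ell^2(I)$. Define $f(s+v)=g(s)$ if $v\in L$, and give all other rays the value $z$. Then $f$ is onto.

If $s+v\perp t+v'$ with $s,t\in S$ and $v,v'\in L$, then $\ip ts\in\Z$, so $g(s)Rg(t)$ by (i). Every other orthogonal pair contains a ray with value $z$. Thus $f$ preserves adjacency.

Finally, suppose $f(x)Rw$. We find a neighbour of $x$ with value $w$.
\begin{itemize}
\item If $x$ is spanned by $s+v$ with $v\in L$, take the vector $t$ given by (ii) for $\mu=0$.
\item If $x$ is spanned by $s+v$ with $v\notin L$, choose a standard basis vector $e$ of $\ell^2(I)$ with $\ip ev\notin\Z$. Apply (ii) with $\mu=-\ip ev$, and take $t+e$.
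\item If $x\subseteq\ell^2(I)$, take any $t\in S$ with $g(t)=w$.\qed
\end{itemize}
\end{proof}

Bulldozing turns a centre into two worlds, each adjacent to all other worlds. Two nominals can describe this situation. For a nominal-free formula $\varphi$, put
\[
\varphi^B:=@_i\bigl(\dia j\land\square(j\lor\dia j)\land\square\square(i\lor\dia i)\land\dia\varphi\bigr)\land\bigwedge_{p\text{ in }\varphi}(@_ip\leftrightarrow @_jp).
\]

\begin{theorem}
\label{thmfinite}
Let $\varphi$ be a nominal-free formula with $m$ subformulas, and let $\dim H>2^m$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\varphi$ is satisfiable in $\Fr_H$.
\item $\varphi$ is satisfiable in a centred frame with at most $2^m$ worlds.
\item $\varphi^B$ is satisfiable in some orthoframe.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with an observation. Suppose that $\varphi$ is true somewhere in a symmetric model in which every set of at most $2^m$ worlds has a common neighbour. The smallest filtration through the subformulas of $\varphi$ is symmetric, has at most $2^m$ worlds, and satisfies $\varphi$. Choose a representative of each class. The class of a common neighbour of these representatives is a centre. Hence (b) holds.

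The observation gives (a)$\Rightarrow$(b), and Lemma \ref{lemreal} gives (b)$\Rightarrow$(a).

For (b)$\Rightarrow$(c), bulldoze the model as in \cite{nt2024}. That is, replace every reflexive world by two copies, and relate two distinct worlds exactly when their originals are related. The result is an orthoframe, and the map to the originals is a surjective bounded morphism. Pull back the valuation, and let $i,j$ name the two copies of the centre. They satisfy the same nominal-free formulas, and each is adjacent to all other worlds. Therefore $\varphi^B$ is true.

For (c)$\Rightarrow$(b), take a model of $\varphi^B$ on an orthoframe. The world $i$ and its neighbours form a generated submodel, in which $\varphi$ is true somewhere. In this submodel, $i$ and $j$ are distinct, and each is adjacent to all other worlds. Identify $i$ with $j$, and give the quotient the image relation. The quotient map is a bounded morphism, because both $i$ and $j$ have a neighbour in every class and the other classes are singletons. It also respects the variables of $\varphi$. The class $\{i,j\}$ is adjacent to every class, so the observation applies.\qed
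\end{proof}

\begin{corollary}
\label{cordec}
The logic $\Lg_0(H)$ is the same for all infinite-dimensional real and complex Hilbert spaces, and it is decidable. A nominal-free formula $\varphi$ belongs to it if and only if $\neg((\neg\varphi)^B)$ is valid in all orthoframes.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thmfinite} to $\neg\varphi$. Condition (b) is decidable and does not mention $H$.\qed
\end{proof}

Thus $\tableauIB$, applied after a translation of linear size, is a decision procedure for this logic.

\subsection{Simulating Nominals}
\label{secnom}

\begin{definition}
Let $\dim H\geq3$, and let $\nu$ be a conjunction of formulas beginning with $\All$ or $\Ex$. We say that $\nu$ \emph{isolates} $p$ in $\Fr_H$ if the following holds for all values of $p$ and of the nominals: the other variables can be interpreted so that $\nu$ is true if and only if $V(p)$ is a singleton.
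\end{definition}

\begin{lemma}[one-nominal lemma]
\label{lemone}
There is a formula with one nominal that isolates $p$ in every $\Fr_H$ with $\dim H\geq3$.
\end{lemma}
\begin{proof}
Put
\[
\delta(s,p,q):=\Ex p\land\Ex q\land\All(p\to\dia s)\land\All(q\to\neg s)\land\All(\dia p\land\dia q\to\dia s).
\]
Assume that $s$ is true at exactly one ray $a$. We claim that some value of $q$ makes $\delta$ true if and only if $V(p)=\{x\}$ for a ray $x\perp a$.

Suppose that $\delta$ is true. Fix $y\in V(q)$, and let $x\in V(p)$ be arbitrary. Then $x\perp a$ and $y\neq a$. Every ray orthogonal to $x$ and $y$ is orthogonal to $a$, so $a\subseteq x+y$. As $a\neq x$, it follows that $x+y=x+a$. Hence $x$ is the projection of $y$ to $a^\perp$, and so $x$ is unique. Conversely, if $V(p)=\{x\}$ and $x\perp a$, let $V(q)$ consist of one ray of $a+x$ other than $a$ and $x$. Then $\delta$ is true.

Any ray has a common neighbour with the ray named by $i$. Therefore $\delta(i,r,q)\land\delta(r,p,q')$ isolates $p$.\qed
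\end{proof}

To dispense with the remaining nominal, we use the following colouring.

\begin{example}
\label{excolour}
Let $a$ be a ray of $\K^3$. Orthogonality is a perfect matching on the rays of $a^\perp$. Colour these rays with two colours so that partners differ, and give every other ray $y\neq a$ the colour of its projection to $a^\perp$. If $a\perp x\perp y$ and $y\neq a$, then $y$ projects to the partner of $x$. So $x$ and $y$ have different colours.
\end{example}

The next lemma says that such a colouring can have only one exceptional ray.

\begin{lemma}[rigidity lemma]
\label{lemrigid}
Let $P$ be a set of rays of $\R^3$, no two of them orthogonal, and let $c$ colour the rays outside $P$ with two colours. Suppose that $c(x)\neq c(y)$ whenever $a\perp x\perp y$ with $a\in P$ and $y\notin P$. Then $|P|\leq1$.
\end{lemma}
\begin{proof}
For $a\in P$, let $\pi_a$ be the orthogonal projection to $a^\perp$. No ray of $a^\perp$ lies in $P$. If $y\notin P$, the ray orthogonal to $a$ and $y$ is also orthogonal to $\pi_ay$. Since there are only two colours,
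\begin{equation}
\label{eqproj}
c(\pi_ay)=c(y)\qquad(a\in P,\ y\notin P).
\end{equation}
So in each plane containing $a$, all rays outside $P$ have the same colour, which we call the colour of the plane. Perpendicular planes containing $a$ have different colours. Hence $a$ lies in infinitely many planes of each colour.

Suppose that $a,b\in P$ are distinct. Let $\Pi$ be a plane containing $a$ at angle $\pi/4$ to the plane $a+b$. Choose a plane $\Pi'\neq a+b$ that contains $b$ and whose colour differs from that of $\Pi$. The ray $d=\Pi\cap\Pi'$ cannot have both colours, so $d\in P$. Also $d\neq a$, since $\Pi'$ does not contain $a$. Thus $\Pi=a+d$.

Consider the operators $T_b=\pi_a\pi_b$ and $T_d=\pi_a\pi_d$ on $a^\perp$. Let $w$ be the projection to $a^\perp$ of a unit vector of $b$. Then
\[
T_bv=v-\ip vw w\qquad(v\in a^\perp).
\]
We have $0<\|w\|<1$, since $b$ is neither equal nor orthogonal to $a$. So $T_b$ is invertible, and its powers converge to the orthogonal projection to the line $(a+b)^\perp$. Likewise $T_d$ is invertible, and its powers converge to the projection to $(a+d)^\perp$. Both operators preserve colours, by two applications of \eqref{eqproj}.

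Take unit vectors $g,h$ on these two lines with $\ip gh=1/\sqrt2$. Then
\[
\lim_{m\to\infty}\ip{T_b^mv}{T_d^mv}=\ip vg\ip vh/\sqrt2 .
\]
The limit is positive at $v=g+h$ and negative at $v=g-h$. Fix $m$ so large that $\ip{T_b^mv}{T_d^mv}$ has these signs at these two vectors. By continuity, it vanishes at some $v$ on the segment between them, and $v\neq0$. Now $T_b^mv$ and $T_d^mv$ span orthogonal rays of $a^\perp$, both of colour $c(v)$. This contradicts the hypothesis.\qed
\end{proof}

\begin{lemma}
\label{lemzero}
For each finite $n\geq3$, there is a nominal-free formula that isolates $p$ in $\Fr_{\K^n}$.
\end{lemma}
\begin{proof}
We use variables $r_1,\dots,r_{n-1}$ and $q_1,\dots,q_{n-2}$. For $1\leq j\leq n-2$, put $\tau_j:=\bigwedge_{l\neq j,j+1}\dia r_l$, where an empty conjunction is true. Let $\nu_n$ be the conjunction of
\[
\bigwedge_l\Ex r_l,\qquad\All\Bigl(p\leftrightarrow\bigwedge_l\dia r_l\Bigr),\qquad\All(p\to\neg\dia p),
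\]
and, for each $j$ and each $\chi\in\{q_j,\neg q_j\}$,
\begin{equation}
\label{eqcolour}
\All\bigl(\tau_j\land\dia p\land\chi\to\square(\tau_j\land\neg p\to\neg\chi)\bigr).
\end{equation}

Suppose $V(p)=\{a\}$. Extend $a$ to pairwise orthogonal rays $a,\rho_1,\dots,\rho_{n-1}$, and put $V(r_l)=\{\rho_l\}$. Then $\tau_j$ defines the rays of $a+\rho_j+\rho_{j+1}$. Interpret $q_j$ as a colour class from Example \ref{excolour} in this subspace. This makes $\nu_n$ true.

Conversely, suppose that $\nu_n$ is true. For a tuple $\rho\in\prod_lV(r_l)$, let $N(\rho)$ be the orthogonal complement of $\rho_1+\dots+\rho_{n-1}$. Such tuples exist, each $N(\rho)$ is non-zero, and $V(p)$ consists of the rays that lie in some $N(\rho)$. We claim that if $\rho$ and $\rho'$ differ in at most one coordinate, then $N(\rho)\cup N(\rho')$ contains only one ray. Changing one coordinate at a time then shows that $V(p)$ is a singleton.

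Suppose that this union contains distinct rays $a,b$. Choose $j$ such that $\rho$ and $\rho'$ agree outside $\{j,j+1\}$, and let $T$ be the orthogonal complement of $\sum_{l\neq j,j+1}\rho_l$. Then $\dim T\geq3$, the space $T$ contains $a$ and $b$, and $\tau_j$ is true at all its rays. Choose vectors spanning $a$ and $b$ whose inner product is real. By the Gram--Schmidt process, they lie in the real span of an orthonormal triple in $T$. This triple embeds $\Fr_{\R^3}$ into $\Fr_T$ as an induced subgraph containing $a$ and $b$. On this subgraph, let $P$ be the restriction of $V(p)$, and colour the other rays by the truth value of $q_j$. By $\All(p\to\neg\dia p)$ and \eqref{eqcolour}, the hypotheses of Lemma \ref{lemrigid} hold. But $a,b\in P$, a contradiction.\qed
\end{proof}

\begin{lemma}
\label{lemelim}
Let $\dim H\geq3$. Every hybrid formula can be effectively transformed, preserving satisfiability and unsatisfiability in $\Fr_H$, into a formula with at most one nominal. This transformation does not depend on $H$. If $\dim H$ is finite, there is also such a transformation into nominal-free formulas.
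\end{lemma}
\begin{proof}
For each nominal $j$ of the formula, take a fresh variable $p_j$. Replace each $@_j\psi$ by $\Ex(p_j\land\psi)$ and each remaining $j$ by $p_j$. Then add conjuncts isolating the variables $p_j$, with disjoint sets of fresh auxiliary variables. Take them from Lemma \ref{lemone}, all with the same nominal, or from Lemma \ref{lemzero}.\qed
\end{proof}

\subsection{Encoding Third-Order Arithmetic}
\label{secarith}

We may now use nominals freely. First we reduce the dimension to three.

\begin{lemma}
\label{lemspan}
From a hybrid formula $\varphi$ one can compute a hybrid formula $\varphi'$ such that, whenever $\dim H\geq3$, $\varphi$ is satisfiable in $\Fr_{\K^3}$ if and only if $\varphi'$ is satisfiable in $\Fr_H$.
\end{lemma}
\begin{proof}
Let fresh nominals $i_0,i_1,i_2$ name the rays of orthonormal vectors $e_0,e_1,e_2$, with span $T$. We claim that
\[
\theta:=\neg\bigwedge_{k<3}\dia\Bigl(\neg\dia i_k\land\bigwedge_{l\neq k}\dia i_l\Bigr)
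\]
defines the rays of $T$. The $k$th formula in parentheses is true exactly at the rays of the vectors $e_k+v$ with $v\in T^\perp$. A non-zero $y\in T$ is orthogonal to such a vector only if $y\perp e_k$, and this cannot hold for all $k$. If $y\notin T$, then $y$ has a non-zero component $y'$ in $T^\perp$, and for each $k$ some $e_k+\lambda y'$ is orthogonal to $y$. This proves the claim.

To obtain $\varphi'$, recursively replace each $\dia\psi$ in $\varphi$ by $\dia(\theta\land\psi)$. Then add the conjuncts $\theta$, $@_{i_k}\dia i_l$ for $k\neq l$, and $@_j\theta$ for each nominal $j$ of $\varphi$.\qed
\end{proof}

Next we pass from geometry to equations between sets of scalars.

\begin{definition}
\emph{Set terms} are built from variables ranging over subsets of $\K$ and the constants $\{0\},\{1\}$ by intersection, complement, and the operations
\begin{gather*}
X+Y=\{x+y\mid x\in X,\ y\in Y\},\qquad X\cdot Y=\{xy\mid x\in X,\ y\in Y\},\\
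X^*=\{-1/\bar x\mid x\in X,\ x\neq0\}.
\end{gather*}
A \emph{system} is a finite set of equations between set terms.
\end{definition}

\begin{lemma}
\label{lemstaudt}
From a system one can compute a hybrid formula, independent of $\K$, that is satisfiable in $\Fr_{\K^3}$ if and only if the system has a solution over $\K$.
\end{lemma}
\begin{proof}
We use nominals $o,a,b,u,d$, subject to
\begin{equation}
\label{eqframe}
@_o\dia a\land @_o\dia b\land @_a\dia b\land @_u(\dia b\land\neg o\land\neg a)\land @_d(\dia o\land\neg a\land\neg b).
\end{equation}
If \eqref{eqframe} holds, we can choose orthogonal vectors $o,a,b$ on the rays with those names so that $u$ names the ray of $o+a$ and $d$ names the ray of $a+b$. Write $(x,y)$ for the ray of $o+xa+yb$. These \emph{affine points} are exactly the rays at which $\neg\dia o$ is true.

For a nominal $i$, put
\[
C_i\varphi:=\neg\dia o\land\dia(\dia i\land\dia\varphi).
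\]
Three rays of $\K^3$ have a common neighbour exactly when they lie on a projective line. Hence, if $\varphi$ is false at $i$, then $C_i\varphi$ defines the affine points on the lines joining $i$ to points where $\varphi$ is true. In particular, $C_a$, $C_b$ and $C_d$ take a set of affine points to the union of the horizontal lines, the vertical lines and the lines of slope $1$ that meet it, respectively. So $\xi:=C_ao$ defines $\K\times\{0\}$, and $\Delta:=C_do$ defines the diagonal.

Say that $\varphi$ \emph{represents} $X$ if it defines $X\times\{0\}$. The nominals $o$ and $u$ represent $\{0\}$ and $\{1\}$. We translate a set variable $X$ by $\xi\land p_X$, which can represent any set. Suppose that $\varphi$ and $\psi$ represent $X$ and $Y$. Then $\psi^\uparrow:=C_a(\Delta\land C_b\psi)$ defines $\K\times Y$, and the operations are translated as follows.
\begin{description}
\item[{[Boolean]}] $\varphi\land\psi$ represents $X\cap Y$, and $\xi\land\neg\varphi$ represents $\K\setminus X$.
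\item[{[$X+Y$]}] $C_d\varphi\land\psi^\uparrow$ defines $\{(x+y,y)\mid x\in X,\ y\in Y\}$. Hence $\xi\land C_b(C_d\varphi\land\psi^\uparrow)$ represents $X+Y$.
\item[{[$X\cdot Y$]}] $C_bu\land\psi^\uparrow$ defines $\{1\}\times Y$. So $\eta:=C_b\varphi\land C_o(C_bu\land\psi^\uparrow)$ defines $\{(x,xy)\mid x\in X,\ y\in Y\}$. Hence $\xi\land C_b(\Delta\land C_a\eta)$ represents $X\cdot Y$.
\item[{[$X^*$]}] We have $(x',0)\perp(x,0)$ exactly when $x'\bar x=-\gamma$, where $\gamma=\|o\|^2/\|a\|^2$. Hence $\xi\land\dia\varphi$ represents $\{\gamma\}\cdot X^*$.
\end{description}
Translate an equation by $\All(\varphi\leftrightarrow\psi)$, where $\varphi$ and $\psi$ translate its two sides. The translation of $\{1\}^*+\{1\}=\{0\}$ is true exactly when $\gamma=1$. The required formula is the conjunction of this translation, \eqref{eqframe}, and the translations of the equations of the system. A model of it gives a solution. Conversely, a solution gives a model in which $o,a,b$ are orthonormal.\qed
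\end{proof}

\begin{lemma}
\label{lemarith}
From a $\Sigma^2_1$ sentence one can compute a system, independent of $\K$, that has a solution over $\K$ if and only if the sentence is true.
\end{lemma}
\begin{proof}
Unions, inclusions, $\emptyset$ and $\K$ are expressible by Boolean operations. Each rational singleton can be fixed by equations, such as $X+\{1\}=\{0\}$ for $\{-1\}$ and $X\cdot(\{1\}+\{1\})=\{1\}$ for $\{1/2\}$. We therefore use the notation $rX=\{r\}\cdot X$ for rational $r$, as well as $-X=(-1)X$ and $X-Y=X+(-Y)$.

\medskip\noindent\emph{Step 1: preparing the sentence.}
Let $U(x,y,z)$ be the relation on $\mathcal P(\N)$ saying that $z$ is the disjoint union of $x$ and $y$. Inclusion and being a singleton are first-order definable from $U$. With extra predicates, a first-order sentence can say that the singletons carry a zero and a successor satisfying the Dedekind--Peano axioms, with addition and multiplication satisfying their recursion equations. Full induction is first-order here, because sets of singletons correspond exactly to elements of $\mathcal P(\N)$. Such predicates exist, and any choice of them gives a copy of the standard model of second-order arithmetic.

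Hence we can compute a relational first-order sentence $\psi$ such that the given sentence is true if and only if some expansion of $(\mathcal P(\N),U)$ satisfies $\psi$. By renaming variables and using equality, we may assume that every $r$-ary predicate $Q$, including $U$, occurs only in the form $Q(x_0,\dots,x_{r-1})$. Fix $k\geq3$ such that all variables of $\psi$ are among $x_0,\dots,x_{k-1}$, and put $\beta=4^k$.

\medskip\noindent\emph{Step 2: defining the positive reals.}
Abbreviate $P\cup\{0\}\cup(-P)$ by $F$, and impose
\begin{gather*}
X\cup(-X)\cup F=\K,\qquad(X\cdot X^*)\cap\{-1\}=\emptyset,\\
F+F\subseteq F,\qquad P\cdot P\subseteq P,\qquad P\cap(-P)=\emptyset.
\end{gather*}
One solution is $P=(0,\infty)$ and $X=\{x\in\K\mid\operatorname{Im}x>0\}$. In any solution, the second equation excludes non-zero reals from $X$, so $\R\subseteq F$. The set $F$ is closed under sums and products, so it is $\R$ or $\mathbb C$. The square of a non-zero element of $F$ lies in $P$. Since $1$ and $-1$ cannot both lie in $P$, we get $F=\R$, and then $P=(0,\infty)$. Real intervals with rational endpoints are now given by terms.

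\medskip\noindent\emph{Step 3: defining a Cantor set.}
The conditions
\begin{align*}
&\{1\}\subseteq Z\subseteq F,&&Z-Z\subseteq Z,&&Z\cap(0,1)=\emptyset,\\
&\{1\}\subseteq G\subseteq P,&&\beta G=G,&&G\cap(1,\beta)=\emptyset
\end{align*}
have the unique solution $Z=\Z$ and $G=\{\beta^n\mid n\in\Z\}$. Put
\[
D:=[0,1)\setminus\bigl(G\cdot(Z+[2/\beta,1))\bigr).
\]
A number $x\in[0,1)$ lies in $D$ if and only if the fractional part of $\beta^nx$ is less than $2/\beta$ for every $n\in\Z$. For $n<0$ this is automatic. For $n\geq0$ it says that the $(n+1)$st digit of $x$ in base $\beta$ is $0$ or $1$, where terminating expansions are preferred. Therefore
\[
D=\{\kappa(A)\mid A\subseteq\N\},\qquad\text{where }\kappa(A)=\sum_{n\in A}\beta^{-n-1}.
\]

\medskip\noindent\emph{Step 4: coding tuples.}
Code $(A_0,\dots,A_{k-1})$ by $\sum_{j<k}4^j\kappa(A_j)$. The set of codes is given by the term $S:=\sum_{j<k}4^jD$. The coefficient of $4^{j-k(n+1)}$ records whether $n\in A_j$, and these exponents run through the negative integers without repetition. We use the following fact:
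\begin{equation}
\label{eqdigits}
\sum_{m\geq1}\varepsilon_m4^{-m}=0\text{ with all }\varepsilon_m\in\{0,\pm1,\pm2\}\quad\Longrightarrow\quad\text{all }\varepsilon_m=0.
\end{equation}
Indeed, a first non-zero term has absolute value at least $4^{-m}$, while the sum of the later terms has absolute value at most $\frac23 4^{-m}$. In particular the coding is injective, so we identify subsets of $S$ with $k$-ary relations on $\mathcal P(\N)$.

For $h\neq j$, the relation $x_h=x_j$ is given by
\[
(4^h+4^j)D+\sum_{l\neq h,j}4^lD,
\]
and $x_j=x_j$ is given by $S$. The relation $U(x_0,x_1,x_2)$ is given by
\[
S\cap\Bigl((4^0+4^2)D+(4^1+4^2)D+\sum_{3\leq l<k}4^lD\Bigr).
\]
To see this, note that an element of the sum has coefficients in $\{0,1,2\}$, and those for coordinate $2$ are the sums of those for coordinates $0$ and $1$. By \eqref{eqdigits}, it equals a code exactly when it has the same coefficients as that code.

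Conjunction and negation correspond to intersection and complement in $S$. For $Y\subseteq S$, existential quantification of $x_j$ corresponds to
\[
\exists_jY:=S\cap(Y+4^jD-4^jD).
\]
Indeed, suppose that two codes differ by $4^j\kappa(A)-4^j\kappa(A')$. By \eqref{eqdigits}, their tuples agree outside coordinate $j$. The converse is immediate.

Finally, for each extra predicate $Q$ of arity $r$, take a variable $Y_Q$ with the conditions $Y_Q\subseteq S$ and $Y_Q=\exists_jY_Q$ for $r\leq j<k$. Its possible values are exactly the relations that depend only on the first $r$ coordinates. By induction, every subformula of $\psi$ has a term denoting the set of its satisfying assignments. Add the equation saying that the term for $\psi$ equals $S$. The resulting system is solvable exactly when some expansion of $(\mathcal P(\N),U)$ satisfies $\psi$.\qed
\end{proof}

\subsection{Classification}
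\label{secclass}

\begin{theorem}[classification]
\label{thmmain}
Let $H$ be a non-zero real or complex Hilbert space, and let $k\leq\omega$.
\begin{enumerate}
\item If $\dim H\leq2$, or if $\dim H$ is infinite and $k=0$, then $\Lg_k(H)$ is decidable.
\item In all other cases $\Lg_k(H)$ is $\Pi^2_1$-hard, and it is $\Pi^2_1$-complete if $H$ is separable (in particular, if $\dim H$ is finite).
\end{enumerate}
\end{theorem}
\begin{proof}
If $\dim H=1$, the frame has one world. If $\dim H=2$, it is an infinite perfect matching. By passing to generated submodels, a formula with $m$ nominals is then satisfiable if and only if it is satisfiable in a perfect matching with at most $m+1$ edges. Corollary \ref{cordec} gives the remaining case of the first claim.

For the second claim, apply Lemmas \ref{lemarith}, \ref{lemstaudt}, \ref{lemspan} and \ref{lemelim} in this order. They turn a $\Sigma^2_1$ sentence $\sigma$ into a formula $\varphi_\sigma$ that is satisfiable in $\Fr_H$ if and only if $\sigma$ is true. This formula has at most one nominal, and it can be taken nominal-free if $\dim H$ is finite. Thus $\neg\sigma\mapsto\neg\varphi_\sigma$ is the required reduction.

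If $H$ is separable, its non-zero vectors can be coded by subsets of $\N$ through their coordinates. Being a code, spanning the same ray, and orthogonality are all definable in second-order arithmetic. A formula is satisfiable if and only if there are sets of codes that describe a valuation and make its standard first-order translation true at some ray. This is a $\Sigma^2_1$ sentence computable from the formula.\qed
\end{proof}

\begin{corollary}
\label{corCH}
There is a formula with one nominal that, for every $H$ with $\dim H\geq3$, is valid in $\Fr_H$ if and only if the continuum hypothesis fails. For each fixed finite dimension at least three, there is a nominal-free formula with this property.
\end{corollary}
\begin{proof}
The continuum hypothesis holds if and only if $\mathcal P(\N)$ has a linear order in which every element has at most countably many predecessors. This is a $\Sigma^2_1$ sentence $\sigma$, because a countable family of subsets of $\N$ can be coded by one subset. Take $\neg\varphi_\sigma$ from the preceding proof. Its version with one nominal does not depend on $H$.\qed
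\end{proof}

These equivalences are proved in ZFC. So, if ZFC is consistent, it does not determine which basic modal formulas are valid for perpendicularity of lines through the origin in $\R^3$.

\section{Conclusion and Future Work}
\label{secconc}

Above dimension two, the logic of $\Fr_H$ has a sound and complete effective calculus exactly when $H$ is infinite-dimensional and nominals are absent. In that case bulldozing reduces it to the hybrid logic of all undirected graphs. In every other case the language can name rays, and it then encodes $\Sigma^2_1$ truth.

Three problems remain. First, for non-separable spaces with nominals we have only a lower bound, and we do not know whether the logic depends on the dimension. Second, our hardness proof interprets variables by arbitrary sets of rays. It would be useful to know what happens for Borel or measurable valuations, which are closer to physical properties. Third, the rigidity lemma uses the convergence of the powers of an operator. This leaves open which non-Archimedean ordered fields allow nominals to be simulated in the same way.

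\end{document}
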